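# A Short Proof of the Error Bound for Community Detection with Dependent Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Yuan and Qu bounds the probability that their approximate likelihood prefers a wrong community assignment when edges are correlated. We give a short proof whose only probabilistic input is Hoeffding's inequality. It yields their exponent for every positive correlation density, under weaker hypotheses. The constant is proportional to the square of the smallest nonzero correlation, a factor that the original argument also absorbs into its constant. This factor is necessary up to a logarithm: if the constant is required to be independent of the correlations, the theorem is false. We also show that the hypotheses exclude correlations of fixed size in large networks, and we find the sharp exponent for such correlations under local dependence.

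**Keywords:** Bahadur representation, dependent edges, Hoeffding's inequality, stochastic block model.

## 1. Introduction

The stochastic block model describes a network through a partition of its nodes into communities. Its edges are usually taken to be independent given the partition, although ties inside a community often vary together. To use this dependence, Yuan and Qu [10] add to the independent log-likelihood a correlation term derived from the Bahadur representation [1]. We denote the resulting approximate likelihood by $\tilde L$.

Their main result, Theorem 5.2 of [10], concerns $M$ networks on $N$ nodes with true membership $z^*$. It states that a membership $z$ with $r$ misclassified nodes satisfies, for every $t>0$,

$$
P\Big\{\frac{\tilde L(z)}{\tilde L(z^*)}>t\Big\}
=O\Big(\exp\Big\{-C\,\frac{r\lambda NM(1+\lambda N^2)}{1+c\rho\kappa_2N\min(r,\kappa_2\lambda N)}\Big\}\Big).
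\tag{1.1}
$$

Here $\lambda>0$ is the density of correlated pairs of edges, $\rho$ is the largest correlation, $\kappa_2N$ bounds the community sizes, and $C,c$ are positive constants. All references to [10] are to the arXiv version of December 2018. We have not checked the journal version.

The closest earlier work falls into three groups. The first treats independent edges. Celisse, Daudin and Pierre [3] count the pairs of nodes whose mean changes under a wrong membership, and then apply a concentration inequality. We follow their scheme, and our Lemma 1 is a version of their count.

The second group treats dependent edges. The only argument for (1.1) that we know is the original one. It passes to quadratic forms in vectors with $O(rN^3)$ coordinates, estimates two norms of their covariance matrices, and applies two supplementary lemmas and a Hanson–Wright inequality [4]. Janson [7] bounds dependent sums by splitting them into independent classes, and Shi, Zhang, Wang and Wang [9] use his method for a different likelihood on multilayer networks.

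The third group concerns what a few moments can say about binary variables. Truncating the Bahadur representation is known to restrict the pairwise correlations [1, 5], and our Lemma 2 is a restriction of this kind. Bits with limited independence can all agree with polynomially small probability [2, 8], and our first counterexample adapts this idea.

In this paper, we derive (1.1) from two observations. The correlation term is always $O(\log N)$, so Hoeffding's inequality across the $M$ networks gives the bound $\exp(-aM)$. The hypothesis on fourth-order correlations then forces the exponent in (1.1) to be no larger than $aM$.

The meaning of the constant $C$ matters. The proof in [10] introduces the smallest nonzero correlation $\rho_{\min}$ and absorbs a factor $\rho_{\min}^2$ into a constant $c_0$, from which $C$ is built. The statement of the theorem does not display this dependence. Our results are as follows.

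- With $C=C_0\rho_{\min}^2$ and $C_0$ independent of the correlations, (1.1) holds for every distribution satisfying the hypotheses (Theorem 4.1).
- **With $C$ independent of the correlations, (1.1) is false.** The factor $\rho_{\min}^2$ cannot be improved by more than a logarithm (Theorem 4.4).
- The hypotheses force $\rho_{\min}=O(1/N)$ (Proposition 4.2). Thus the theorem says nothing about correlations of fixed size in large networks. Theorem 4.3 gives a sharp replacement for that setting.

Section 2 gives the model, Section 3 describes the method, Section 4 states the results, and Section 5 discusses their scope. The proofs are in the Appendix. The proof of (1.1) consists of (3.1) and Sections A.1–A.3.

## 2. Background and Notation

Let $Y^1,\dots,Y^M$ be independent undirected binary networks on $\{1,\dots,N\}$. The number $K\ge2$ of communities and the symmetric matrix $\mu=(\mu_{ql})$ of block means are fixed. For a membership $z\in\{1,\dots,K\}^N$ and a pair of nodes $e=\{i,j\}$, which we call an edge, put $\mu_e(z)=\mu_{z_iz_j}$. Each $Y_e^m$ is Bernoulli with mean $\mu_e(z^*)$. The number of misclassified nodes is

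$$
r=\min_\pi\#\{i:z_i\ne\pi(z_i^*)\},
$$

where $\pi$ ranges over permutations of the labels.

Let $\mathcal E_k(z)$ be the set of edges with both ends labelled $k$ by $z$, and let

$$
\hat Y_e^{m,k}=\frac{Y_e^m-\mu_{kk}}{\sqrt{\mu_{kk}(1-\mu_{kk})}}.
$$

The approximate likelihood of [10] is $\tilde L=L_{ind}L_{cor}$, where

$$
\log L_{ind}(z)=\frac1M\sum_{m=1}^M\sum_e\big\{Y_e^m\log\mu_e(z)+(1-Y_e^m)\log(1-\mu_e(z))\big\},
$$

$$
\log L_{cor}(z)=\frac1M\sum_{m=1}^M\log\Big[1+\sum_{k=1}^K\frac{\rho_k}{2}\max\Big\{\sum_{\substack{e,f\in\mathcal E_k(z)\\ e\ne f}}\hat Y_e^{m,k}\hat Y_f^{m,k},\,0\Big\}\Big].
\tag{2.1}
$$

The weight $\rho_k$ is the average correlation in community $k$. We use only that $0\le\rho_k\le1$.

The true community $k$ has $N_k$ nodes and $n_k=\binom{N_k}{2}$ edges. As in [10], the correlations among these edges are nonnegative, and each edge is positively correlated with $\lambda(n_k-1)$ of the others, where $0<\lambda\le1$. The smallest and largest positive within-community correlations are $\rho_{\min}$ and $\rho$. All three of $\lambda$, $\rho_{\min}$ and $\rho$ may depend on $N$. We write $P_t(z)$ for the probability in (1.1).

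## 3. Methodology

We bound the correlation term deterministically. If all block means lie in $[\delta,1-\delta]$, then $(\hat Y_e^{m,k})^2\le1/\delta$. There are at most $N^4/4$ ordered pairs of edges, so the bracket in (2.1) lies between $1$ and $1+N^4/(8\delta)$. Hence, for all data and all $z$,

$$
0\le\log L_{cor}(z)\le\log(N^4/\delta).
\tag{3.1}
$$

In contrast, a wrong membership lowers the expectation of $\log L_{ind}$ by at least a multiple of $rN$. An error therefore requires a large deviation of the marginal log-likelihood ratio. This ratio is an average of $M$ independent variables whose range is comparable to their mean, so the deviation has probability at most $\exp(-aM)$.

It remains to compare exponents. Let $S$ be the sum of the standardized edges of one community. If few fourth-order correlations are positive, the inequality $(ES^2)^2\le ES^4$ shows that $\rho_{\min}(1+\lambda N^2)$ is bounded. This is all that is needed to pass from $\exp(-aM)$ to (1.1).

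## 4. Theoretical Results

### 4.1. The error bound for the approximate likelihood

We use three conditions, with fixed positive constants $\delta,\kappa_1,\kappa_2$ and $A$.

**(C1).** The rows of $\mu$ are distinct, and $\delta\le\mu_{ql}\le1-\delta$ for all $q,l$.

**(C2).** $\kappa_1N\le N_k\le\kappa_2N$ for all $k$, where $\kappa_1<\kappa_2<1$.

**(C3).** In each network, each edge of community $k$ belongs to at most $A\lambda N_k^2$ sets $F\subset\mathcal E_k(z^*)$ with $|F|=4$ and $E\prod_{e\in F}\hat Y_e^{m,k}>0$.

Each is implied by the condition of the same name in [10]. The first condition there makes the diagonal entries of $\mu$ distinct, which for a symmetric matrix makes the rows distinct. The third condition there also restricts third-order correlations, which we do not need.

**Theorem 4.1.** *Assume (C1)–(C3). There are positive constants $a$ and $C_0$, depending only on $\mu,\delta,K,\kappa_1,A$, with the following property. For every $t>0$ there is $N_0=N_0(t,\mu,\delta,K,\kappa_1)$ such that, for all $N\ge N_0$, all $M\ge1$ and all $z$ with $r\ge1$,*

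$$
P_t(z)\le\exp(-aM)\le\exp\{-C_0\rho_{\min}^2\,r\lambda NM(1+\lambda N^2)\}.
\tag{4.1}
$$

*In particular, (1.1) holds with $C=C_0\rho_{\min}^2$ and any $c>0$. The first inequality in (4.1) does not require (C3).*

For $r=0$ the bound (1.1) is trivial. Theorem 4.1 drops the requirement in [10] that $M$ exceed a multiple of $1/\lambda$, and it allows arbitrary dependence between different blocks of one network. The threshold $N_0$ does not depend on the correlations. This is important because they must shrink with $N$.

**Proposition 4.2.** *Under (C1)–(C3), $\rho_{\min}=O(1/N)$.*

### 4.2. Correlations of fixed size

To allow correlations of fixed size, we replace (C3) by a local dependence condition.

**(LD).** In each network, two distinct edges are uncorrelated unless they lie in the same $\mathcal E_k(z^*)$, and every family of pairwise uncorrelated edges is mutually independent.

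The second requirement holds, for example, when the edges are obtained by thresholding a Gaussian vector.

**Theorem 4.3.** *Assume (C1), (C2) and (LD), and put $\beta=\kappa_1^2/(4K^2)$. With $a$ and $N_0$ as in Theorem 4.1, for $N\ge N_0$ and $r\ge1$,*

$$
P_t(z)\le\exp\Big\{-aM\max\Big(1,\frac{\beta rN}{1+\lambda N^2}\Big)\Big\}.
\tag{4.2}
$$

*The same bound holds with $L_{ind}$ in place of $\tilde L$. Moreover, (1.1) holds with $c=1$ and $C=a\beta\kappa_2^2\rho/(1+\lambda^2N^2)$.*

Thus, under (LD) with $\rho$ bounded below, (1.1) holds with a fixed constant whenever $\lambda=O(1/N)$. This is the density of the hub structure considered in [10].

### 4.3. Lower bounds

Let $N$ be a multiple of $8$, and take

$$
K=2,\qquad N_1=N_2=N/2,\qquad \mu_{11}=\tfrac12,\quad\mu_{12}=\tfrac14,\quad\mu_{22}=\tfrac15.
$$

Put $n=\binom{N/2}{2}$. Let $z$ move $r$ nodes from community 1 to community 2, where $1\le r\le N/8$. In both distributions below, the two communities and the individual between-community edges are mutually independent.

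**Theorem 4.4.** *Fix $t>0$. The following hold for all large $N$ and all $M\ge1$, both for $\tilde L$ and for $L_{ind}$.*

*(a) There is a distribution with $\lambda=1$ and $\rho=4\rho_{\min}\sim1/n$, whose third- and fourth-order correlations within each community all vanish, such that*

$$
P_t(z)\ge N^{-4M}.
$$

*(b) For each divisor $h\ge2$ of $n$, there is a distribution satisfying (LD), with $\lambda=(h-1)/(n-1)$ and $\rho=4\rho_{\min}=1/3$, such that*

$$
P_t(z)\ge6^{-M\lceil rN/h\rceil}.
$$

*All joint cumulants of three or four distinct edges vanish in this distribution.*

The distribution in (a) has three distinct block means and satisfies the hypotheses of [10]. For $r=N/8$, the denominator in (1.1) is bounded, so the exponent has order $CN^4M$. Therefore (1.1) can hold only if

$$
C=O(N^{-4}\log N)=O\big(\rho_{\min}^2\log(1/\rho_{\min})\big).
$$

The same example contradicts Theorem 5.1 of [10], which would give an exponent of order $N^2M$ for $L_{ind}$.

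In (b), $h$ has the same order as $1+\lambda N^2$, so the exponent in (4.2) is sharp up to a constant factor. With $C$ fixed, the exponent in (1.1) differs from it by a factor of order $\lambda(1+\lambda N^2)$. Hence (1.1) fails for these distributions whenever $\lambda N\to\infty$. In particular, it cannot be extended to fixed correlations by reading (C3) as a condition on cumulants. The case $h=n$ is an exchangeable model whose error probability is at least $6^{-M}$ however large $N$ is.

## 5. Discussion

Under the hypotheses of [10], the bound (1.1) follows from the independence of the $M$ networks. It does not show that the approximate likelihood converges faster than the independent likelihood. When the block means are fixed and identifiable, the two criteria satisfy the same upper bounds and the same worst-case lower bounds.

Our results do not cover equal or nearly equal block means. There the term in (3.1) may decide the comparison, and it is there that the simulations of [10] show the largest gains. We also do not address their Theorem 5.3 on the iterative algorithm.

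## Appendix: Notation and Proofs

### A.1. Notation

Fix $z$ with $r\ge1$, and let $D=\{e:\mu_e(z)\ne\mu_e(z^*)\}$. Then

$$
\log\frac{L_{ind}(z)}{L_{ind}(z^*)}=\bar W=\frac1M\sum_{m=1}^MW_m,
$$

where

$$
W_m=\sum_{e\in D}\Big\{Y_e^m\log\frac{\mu_e(z)}{\mu_e(z^*)}+(1-Y_e^m)\log\frac{1-\mu_e(z)}{1-\mu_e(z^*)}\Big\}.
$$

Put $B=\log(1/\delta)$. Let $c^*>0$ be the smallest Kullback–Leibler divergence between two Bernoulli laws whose means are unequal entries of $\mu$. Each summand of $W_m$ lies in $[-B,B]$ and has expectation at most $-c^*$.

Set $a=c^{*2}/(8B^2)$ and $\beta=\kappa_1^2/(4K^2)$. Choose $N_0$ so that every $N\ge N_0$ satisfies

$$
\kappa_1N\ge2K,\qquad \tfrac12c^*\beta N\ge\log\frac{N^4}{\delta t}.
\tag{A.1}
$$

We assume $N\ge N_0$ from now on.

We use the following results of Hoeffding [6]. If $X$ takes values in $[-b,b]$, then $E\exp\{\theta(X-EX)\}\le\exp(\theta^2b^2/2)$ for all real $\theta$. Consequently, an average of $M$ independent such variables exceeds its expectation by $u>0$ with probability at most $\exp\{-Mu^2/(2b^2)\}$.

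### A.2. Lemmas

**Lemma 1.** *Under (C1) and (C2), $|D|\ge\beta rN$.*

*Proof.* Let $\pi(q)$ be a most frequent value of $z$ on the true community $q$, and let $G_q=\{i:z_i^*=q,\ z_i=\pi(q)\}$. Then $|G_q|\ge g:=\kappa_1N/K\ge2$.

If $\mu_{\pi(q)\pi(l)}\ne\mu_{ql}$ for some $q,l$, possibly equal, then every edge joining $G_q$ to $G_l$ is in $D$. Thus $|D|\ge g(g-1)/2\ge g^2/4=\beta N^2\ge\beta rN$.

Otherwise $\mu_{\pi(q)\pi(l)}=\mu_{ql}$ for all $q,l$. Since the rows of $\mu$ are distinct, $\pi$ is a permutation, so at least $r$ nodes lie outside $\bigcup_qG_q$. For each such node $i$, the rows $z_i$ and $\pi(z_i^*)$ differ in some column $\pi(l)$. Then $\mu_{z_i\pi(l)}\ne\mu_{z_i^*l}$, and every edge from $i$ to $G_l$ is in $D$. Different nodes $i$ give different edges, so $|D|\ge rg\ge\beta rN$. ∎

**Lemma 2.** *Under (C1)–(C3),*

$$
\rho_{\min}(1+\lambda N^2)\le A_1:=\frac{4\,(5+\sqrt{32+24A})}{\delta\kappa_1^2}.
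$$

*Proof.* Let $x_1,\dots,x_n$, with $n=n_1$, be the standardized edges of community 1 in the first network. Put $S=\sum x_i$ and $Q=\sum x_i^2\le n/\delta$. Let $\sigma_4$ be their fourth elementary symmetric polynomial. Newton's identity reads

$$
24\sigma_4=S^4-6S^2Q+3Q^2+8S\sum x_i^3-6\sum x_i^4.
\tag{A.2}
$$

Since $\sum x_i^4\le Q^2$ and $8|S\sum x_i^3|\le8|S|Q^{3/2}\le4S^2Q+4Q^2$, we obtain

$$
S^4\le24\sigma_4+10S^2Q+7Q^2.
$$

As $N_1\ge4$, we have $N_1^2\le4(n-1)$. By (C3), at most $nA\lambda N_1^2/4\le An^2$ terms of $\sigma_4$ have positive expectation, and each term is at most $\delta^{-2}$. Hence $v=\delta\,ES^2/n$ satisfies

$$
v^2\le(\delta/n)^2ES^4\le24A+10v+7,
$$

so $v\le5+\sqrt{32+24A}$. On the other hand, the correlations are nonnegative, and so

$$
\frac v\delta=\frac{ES^2}{n}\ge1+\rho_{\min}\lambda(n-1)\ge\frac{\kappa_1^2}{4}\,\rho_{\min}(1+\lambda N^2).
$$

This proves the lemma. ∎

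### A.3. Proof of Theorem 4.1

Suppose $\tilde L(z)/\tilde L(z^*)>t$. By (3.1), (A.1) and Lemma 1,

$$
\bar W>-\log\frac{N^4}{\delta t}\ge-\tfrac12c^*|D|.
$$

Since $E\bar W\le-c^*|D|$, it follows that

$$
P_t(z)\le P\big\{\bar W-E\bar W>\tfrac12c^*|D|\big\}.
\tag{A.3}
$$

The $W_m$ are independent and $|W_m|\le B|D|$, so Hoeffding's inequality bounds the right side by $\exp(-aM)$. Finally, $r\le N$ and Lemma 2 give

$$
\rho_{\min}^2\,r\lambda N(1+\lambda N^2)\le\rho_{\min}^2(1+\lambda N^2)^2\le A_1^2.
$$

This proves (4.1) with $C_0=a/A_1^2$. The denominator in (1.1) is at least $1$, so (1.1) follows. ∎

### A.4. Proof of Proposition 4.2

Keep the notation of Lemma 2, and put $d=\lambda(n-1)\ge1$. Let $U$ be the sum of $x_ix_j$ over the $nd/2$ positively correlated pairs $\{i,j\}$. Then $EU\ge\rho_{\min}nd/2$.

In the expansion of $U^2$, at most $nd^2$ terms have a repeated index. By (C3), at most $And$ sets of four distinct indices have a positive moment, and each occurs at most six times. Every term is at most $\delta^{-2}$. Thus

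$$
(\rho_{\min}nd/2)^2\le EU^2\le\delta^{-2}(nd^2+6And).
$$

Hence $\rho_{\min}^2\le4(1+6A)/(\delta^2n)=O(N^{-2})$. ∎

### A.5. Proof of Theorem 4.3

We apply Janson's argument [7] to (A.3), which holds for both likelihoods and does not use (C3).

Each edge is correlated with at most $\lambda N^2$ others. For each $m$, greedy colouring therefore splits $D$ into $\chi=1+\lfloor\lambda N^2\rfloor$ classes, possibly empty, of pairwise uncorrelated edges. By (LD), the edges in each class are independent. Let $V_j$ be the contribution of class $j$ to $W_m-EW_m$. The inequalities of Hölder and Hoeffding give

$$
E\exp\{\theta(W_m-EW_m)\}\le\prod_{j=1}^{\chi}\big\{E\exp(\theta\chi V_j)\big\}^{1/\chi}\le\exp(\theta^2\chi B^2|D|/2).
$$

Multiply over $m$ and apply Markov's inequality with $\theta=c^*/(2\chi B^2)$. This bounds (A.3) by $\exp(-aM|D|/\chi)$. Together with Lemma 1 and the bound $\exp(-aM)$, it proves (4.2).

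For the last assertion, let $H=1+\rho\kappa_2N\min(r,\kappa_2\lambda N)$. Then $H\ge\rho\kappa_2^2\min(rN,1+\lambda N^2)$, so

$$
\max\Big(1,\frac{\beta rN}{1+\lambda N^2}\Big)\ge\frac{\beta rN}{\min(rN,1+\lambda N^2)}\ge\frac{\beta\kappa_2^2\rho\,rN}{H}.
$$

The assertion follows because $\lambda(1+\lambda N^2)\le1+\lambda^2N^2$. ∎

### A.6. Proof of Theorem 4.4

*The common construction.* Let $X$ be a random vector in $\{-1,1\}^n$ with the same law as $-X$. Generate each network independently, as follows.

- In community 1, put $Y_e=(1+X_e)/2$.
- In community 2, put $Y_e=\eta_e(1+X_e')/2$, where $X'$ is an independent copy of $X$ and the $\eta_e$ are independent Bernoulli$(2/5)$ variables.
- Between the communities, use independent Bernoulli$(1/4)$ edges.

The standardized edges of community 1 are the $X_e$. Given $X'$, those of community 2 are independent with means $X_e'/2$. Thus a joint moment of $j$ distinct standardized edges in community 2 is $2^{-j}$ times the corresponding moment of $X$. The same is then true of joint cumulants. For odd $j$, these vanish by symmetry.

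Let $R$ be the set of moved nodes. Suppose that every edge of community 1 meeting $R$ is absent in all $M$ networks. Each edge from $R$ to the rest of community 1 then contributes $\log(3/2)$ to $W_m$, and each edge inside $R$ contributes $\log(8/5)>0$. Each edge from $R$ to community 2 contributes at least $\log(4/5)$. Therefore

$$
\bar W\ge r\Big(\frac{3N}{8}\log\frac32-\frac N2\log\frac54\Big)\ge\frac{rN}{25}.
$$

By (3.1), both likelihood ratios then exceed $t$ for large $N$. Consequently,

$$
P_t(z)\ge P\{X_e=-1\text{ for all }e\in\mathcal E_1(z^*)\text{ meeting }R\}^M.
\tag{A.4}
$$

*Part (a).* For a sign vector with sum $S$, identity (A.2) becomes

$$
24\sigma_4=\phi(S):=S^4-(6n-8)S^2+3n^2-6n.
$$

Choose an integer $s\equiv n\pmod2$ with $|s-\sqrt{2n}|\le1$. Then $\phi(s)\sim-5n^2$ and $\phi(n)\sim n^4$. Put

$$
\varepsilon=\frac{-\phi(s)}{\phi(n)-\phi(s)}\sim\frac5{n^2}.
$$

With probability $1-\varepsilon$, let $X$ be uniform on the sign vectors with $|S|=s$. With probability $\varepsilon$, let it be uniform on the two constant sign vectors.

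This law is symmetric and exchangeable, and $E\sigma_4=0$. Hence all its third- and fourth-order correlations vanish. Also $ES^2=(1-\varepsilon)s^2+\varepsilon n^2\sim2n$, so every pairwise correlation equals

$$
\frac{ES^2-n}{n(n-1)}\sim\frac1n.
$$

All coordinates equal $-1$ with probability $\varepsilon/2$, which is at least $N^{-4}$ for large $N$. Now (A.4) proves (a).

*Part (b).* List the edges of community 1, starting with those that meet $R$, and cut the list into groups of size $h$. Independently for each group, draw $\xi\in\{-1,0,1\}$ with probabilities $1/6,\,2/3,\,1/6$. Given $\xi$, let the signs in that group be independent with mean $\xi$.

A joint moment of $j$ distinct signs in one group is $E\xi^j$. We have $E\xi=E\xi^3=0$, $E\xi^2=1/3$ and $E\xi^4=3(E\xi^2)^2$. So the correlation within a group is $1/3$, and the joint cumulants of three or four distinct signs vanish. Independence of the groups gives (LD) and $\lambda=(h-1)/(n-1)$, and makes every cumulant involving more than one group vanish.

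At most $\lceil rN/h\rceil$ groups contain an edge meeting $R$. Each is identically $-1$ with probability at least $1/6$. Now (A.4) proves (b). ∎

## References

[1] Bahadur, R. R. (1961). A representation of the joint distribution of responses to $n$ dichotomous items. In *Studies in Item Analysis and Prediction* (H. Solomon, ed.) 158–168. Stanford Univ. Press.

[2] Benjamini, I., Gurel-Gurevich, O. and Peled, R. (2012). On $K$-wise independent distributions and Boolean functions. arXiv:1201.3261.

[3] Celisse, A., Daudin, J.-J. and Pierre, L. (2012). Consistency of maximum-likelihood and variational estimators in the stochastic block model. *Electron. J. Stat.* **6** 1847–1899.

[4] Chen, X. and Yang, Y. (2018). Hanson–Wright inequality in Hilbert spaces with application to $K$-means clustering for non-Euclidean data. arXiv:1810.11180.

[5] Declerck, L., Aerts, M. and Molenberghs, G. (1998). Behaviour of the likelihood ratio test statistic under a Bahadur model for exchangeable binary data. *J. Stat. Comput. Simul.* **61** 15–38.

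[6] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[7] Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* **24** 234–248.

[8] Peled, R., Yadin, A. and Yehudayoff, A. (2008). The maximal probability that $k$-wise independent bits are all 1. arXiv:0801.0059.

[9] Shi, D., Zhang, H., Wang, T. and Wang, J. (2026). A multilayer probit network model for community detection with dependent edges and layers. arXiv:2601.09161.

[10] Yuan, Y. and Qu, A. (2018). Community detection with dependent connectivity. arXiv:1812.06406. Journal version: *Ann. Statist.* **49** (2021) 2378–2428.
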